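\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dhat}{\widehat d}
\DeclareMathOperator{\MST}{MST}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\score}{score}

\title{Minimum Spanning Trees under Semi-Random Corruptions\\ with Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anand, Gupta, Jayaram, Lee, and Vakilian (2026) study minimum spanning trees of an $n$-point metric in which an adversary rewrites a random set of distances, each selected independently with constant probability $p$. They obtain an $O(\log n)$-approximation for decrease-only corruptions with $p<1$, and for general corruptions with $p<1/4$. We determine what remains possible when the selections are only $t$-wise independent.
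\begin{enumerate}
\item For every $0<p<1$ and $\eps>0$ there is $c>0$ such that, for $t\le c\log^2 n$, no algorithm beats the ratio $n^{1/2-\eps}$. This holds for decrease-only corruptions and unlimited running time. The analysis of Anand et al.\ needs only $t=O(\log^2 n)$, so this order of independence is necessary and sufficient for their $O(\log n)$ guarantees.
\item For constant $t\in\{2s,2s+1\}$ with $s\ge1$, the optimal ratio is $n^{s/(2s-1)}$ up to polylogarithmic factors. This holds for decrease-only corruptions with $0<p<1$, and for general corruptions with $0<p<1/2$. The matching algorithm is inefficient.
\item In the same two settings, the optimal ratio is $n^{1/2\pm o(1)}$ whenever $t\to\infty$ and $t=o(\log^2 n)$.
\end{enumerate}
The lower bounds are unconditional. They come from exactly $t$-wise independent random graphs that contain logarithmically many partitions of the whole vertex set into polynomially large cliques.
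\end{abstract}

\section{Introduction.}

In the semi-random corruption model of Bateni, Dharangutte, Jayaram, and Wang~\cite{BDJW}, a metric $d$ on $n$ points is fixed first. A set $S$ of pairs is then drawn at random, and an adversary replaces the distances on $S$ by values of its choice. An algorithm sees only the result, and must return a spanning tree that is cheap in the metric $d$. The adversary may be restricted to lowering distances (\emph{decrease-only}) or to raising them (\emph{increase-only}), or it may be unrestricted (\emph{general}).

Suppose that pairs enter $S$ independently with constant probability $p$. Anand, Gupta, Jayaram, Lee, and Vakilian~\cite{AGJLV} achieve ratio $O(1)$ in the increase-only model. They achieve $O(\log n)$ in the decrease-only model and, for $p<1/4$, in the general model. The logarithm is necessary by~\cite{BDJW}, so the order of these ratios cannot be improved.

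One can still hope to weaken the hypothesis. The model lets the \emph{values} of the errors be arbitrary, but it asks that their \emph{locations} be $\binom n2$ mutually independent events. This is a strong demand on the motivating example, a single trained similarity model evaluated on every pair. The standard relaxation is $t$-wise independence, and a few moments often suffice for guarantees in expectation.
\begin{center}
\emph{How much independence does an $O(\log n)$-approximation need,\\ and what is the best ratio when there is less?}
\end{center}

\subsection{Our Results.}

Call $S$ \emph{$t$-wise independent with rate $p$} if $\Pr[H\subseteq S]=p^{|H|}$ for every set $H$ of at most $t$ pairs. The rest of the model is unchanged. In particular, the metric is still chosen before $S$.

\textbf{The threshold.} An inspection of the proofs in~\cite{AGJLV} gives the following starting point.

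\begin{proposition}[What the known algorithms need]\label{prop:known}
There is $C=C(p)$ such that the $O(\log n)$-approximations of~\cite{AGJLV}, for decrease-only corruptions with $p<1$ and general corruptions with $p<1/4$, remain valid for $t\ge C\log^2 n$. Their $O(1)$-approximation for increase-only corruptions with $p<1$ remains valid for $t\ge8$.
\end{proposition}

Our main result is that the first requirement is tight. If it is lowered by a large enough constant factor, the optimal ratio rises from $\log n$ to nearly $\sqrt n$.

\begin{theorem}[Independence below $\log^2 n$]\label{thm:large}
Fix $0<p<1$ and $0<\eps<1/2$. There is $c>0$ such that, for all large $n$, some $\lfloor c\log^2 n\rfloor$-wise independent law for $S$ with rate $p$ forces every algorithm to have ratio at least $n^{1/2-\eps}$ in the decrease-only model.
\end{theorem}

\textbf{Constant independence.} For each fixed $t\ge2$ we find the exact exponent.

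\begin{theorem}[Lower bound for constant independence]\label{thm:const}
Fix $0<p<1$ and an integer $s\ge1$. For all large $n$, some $(2s+1)$-wise independent law for $S$ with rate $p$ forces every algorithm to have ratio at least $n^{s/(2s-1)}/\log^{O(1)}n$ in the decrease-only model.
\end{theorem}

\begin{theorem}[Matching algorithm]\label{thm:alg}
Fix an integer $s\ge1$. Consider the decrease-only model with constant $p<1$, or the general model with constant $p<1/2$. There is an inefficient deterministic algorithm with ratio $O(n^{s/(2s-1)}\log^3 n)$ on all metrics and under all $2s$-wise independent laws with rate $p$.
\end{theorem}

Both lower bounds apply to the general model as well. They hold against randomized, computationally unbounded algorithms that know the law of $S$. Letting $s$ be large in Theorem~\ref{thm:alg} shows that the exponent $1/2$ in Theorem~\ref{thm:large} is best possible. Table~\ref{tab} collects the results. We do not determine the polylogarithmic factors, or the behavior inside the window $t=\Theta(\log^2 n)$.

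\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Independence} & \textbf{Optimal ratio} & \textbf{Source}\\
\midrule
$t=2,3$ & $\widetilde\Theta(n)$ & Theorems~\ref{thm:const}, \ref{thm:alg}\\
$t=4,5$ & $\widetilde\Theta(n^{2/3})$ & Theorems~\ref{thm:const}, \ref{thm:alg}\\
$t=2s,2s+1$, with $s$ constant & $\widetilde\Theta(n^{s/(2s-1)})$ & Theorems~\ref{thm:const}, \ref{thm:alg}\\
$t\to\infty$ and $t=o(\log^2n)$ & $n^{1/2\pm o(1)}$ & Theorems~\ref{thm:large}, \ref{thm:alg}\\
$t\ge C\log^2 n$ & $\Theta(\log n)$ & \cite{AGJLV,BDJW}, Proposition~\ref{prop:known}\\
\bottomrule
\end{tabular}
\caption{Ratios with unlimited running time, for decrease-only corruptions with $0<p<1$ and general corruptions with $0<p<1/2$. In the last row the general model needs $p<1/4$.}
\label{tab}
\end{table}

\textbf{Random graphs.} The constructions also show how small the chromatic number of a $t$-wise independent graph can be.

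\begin{corollary}[Chromatic number]\label{cor:chrom}
Fix an edge density in $(0,1)$. The following statements hold with probability $1-o(1)$.
\begin{enumerate}
\item For fixed $s\ge1$, every $2s$-wise independent graph has chromatic number at least $n^{(s-1)/(2s-1)}/\log^{O(1)}n$. Some $(2s+1)$-wise independent graph has chromatic number at most $n^{(s-1)/(2s-1)}\log^{O(1)}n$.
\item For every $\eps>0$ there is $c>0$ such that some $\lfloor c\log^2n\rfloor$-wise independent graph has chromatic number at most $n^{1/2+\eps}$.
\end{enumerate}
\end{corollary}

\textbf{Paper Outline.} Section~\ref{sec:overview} explains the ideas and fixes notation. Section~\ref{sec:decoy} reduces the lower bounds to a moment problem, and Section~\ref{sec:cum} develops the tools for solving it. Sections~\ref{sec:const} and~\ref{sec:large} prove the two lower bounds, and Section~\ref{sec:alg} gives the algorithm. Proposition~\ref{prop:known} and Corollary~\ref{cor:chrom} are proved in Appendix~\ref{app}.

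\subsection{Related Work.}

The $\Omega(\log n)$ bound of~\cite{BDJW} applies to our setting, since full independence is a special case. We know of no stronger unconditional bound for decrease-only corruptions. Other recent work on the model treats clustering objectives with some exact distance queries~\cite{PBJ,FJV}.

Anand et al.\ give evidence that polynomial-time algorithms cannot reach ratio $n^{1/3-\eps}$. That evidence rests on a planted coloring with $n^{2/3+\eps}$ colors, which Kothari, Vempala, Wein, and Xu~\cite{KVWX} showed to be hidden from low-degree polynomials. Our constructions are also quiet plantings. They use fewer colors, hide many colorings at once, and match moments exactly.

Alon and Nussboim~\cite{AN} began the study of $t$-wise independent graphs. At constant density, they observe that $t=\Theta(\log^2n)$ preserves the independence number of $G(n,p)$.\footnote{We follow Section 3.3 of~\cite{AN}. Read literally with a small exponent parameter, Observation 2 of the arXiv version would require less independence, which Corollary~\ref{cor:chrom} rules out.} They construct independent sets of size $n^{\Omega(1)}$ for constant $t$, and of size $(\log n)^{1+\Omega(1)}$ for $t=\Theta(\log n/\log\log n)$. Corollary~\ref{cor:chrom} covers all vertices by independent sets of average size $n^{1/2-\eps}$, up to $t=c\log^2n$.

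Several of our tools come from elsewhere. Adjusting cumulants by a polynomial map of a Gaussian is the idea of the Cornish--Fisher expansion~\cite{CF}. We bound the resulting diagrams with the input--output argument of Mingo and Speicher~\cite{MS}. The reduction to $2$-connected graphs is familiar from Mayer's cluster expansion. Passing from approximate to exact $t$-wise independence goes back to Alon, Goldreich, and Mansour~\cite{AGM}, and our Lemma~\ref{lem:exact} is a level-by-level version of the duality proof of O'Donnell and Zhao~\cite{OZ}. The algorithm uses trace moments, as in~\cite{AN}, and compares points with reference sets, as in~\cite{BDJW,AGJLV}.

\section{Technical Overview.}\label{sec:overview}

\subsection{Decoy Partitions (Section~\ref{sec:decoy}).}
The true metric consists of $r$ random clusters at mutual distance $1$. Suppose $S$ contains all pairs inside the parts of $\Theta(\log n)$ further random partitions into $r$ parts, which we call decoys. The adversary sets these distances to $0$. The algorithm then cannot tell which partition is the true one, and pays $\Omega(n)$ against an optimum below $r$. So the task is to hide the decoys inside a $t$-wise independent set, with $r$ as small as possible.

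\subsection{Cancelling the Decoys (Sections~\ref{sec:cum} and~\ref{sec:const}).}
We perturb the probabilities of the remaining pairs by a small random vector $Y$, independent of the decoys. The requirement of $t$-wise independence prescribes the cumulants of $Y$. They vanish except on $2$-connected graphs, where they are roughly $r^{-(v-1)}$ for a graph with $v$ vertices.

We show that any cumulant tensors can be realized if they have small operator norm however they are arranged as matrices. Any two complementary edge sets of a $2$-connected graph share two vertices, so our norms are roughly $r^{-(v-1)}n^{(v-2)/2}$. The critical case is $v=2s$, which gives $r\approx n^{(s-1)/(2s-1)}$.

\subsection{Reaching $c\log^2n$ (Section~\ref{sec:large}).}
For $r\approx n^{1/2+\eps}$, we cancel only the graphs with at most about $4/\eps$ vertices. A complex-analytic estimate in the variable $1/r$ shows that every remaining bias decays faster than $n^{-1/2}$ per vertex. Biases this small can be removed by changing the law of $S$ on an event of probability $o(1)$. That step costs a factor $e^{O(\sqrt t)}$ per vertex, which is affordable up to $t=c\log^2n$.

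\subsection{The Algorithm (Section~\ref{sec:alg}).}
The algorithm chooses a metric and a corrupted set that explain the input, favoring short Hamiltonian paths and small $2s$-th trace moments. We show that the path of such an explanation is short in every other good explanation. A global bound on the top eigenvalue only gives control at size $n^{1/2+1/(2s)}$. To get the right exponent, we measure the trace separately on the points that lie in small clusters.

\subsection{Preliminaries.}
Let $X$ be the point set and $\dhat\ge0$ the observed distances. Write $c(T)$ for the true cost of a tree and $\MST(X)$ for its minimum. An algorithm is any map, possibly randomized, from $\dhat$ to a spanning tree. It has ratio $\rho$ if $\EE\,c(T)\le\rho\,\MST(X)$ for every metric and adversary. As in~\cite{AGJLV}, we allow zero distances and randomized adversaries. Neither matters: in the lower bounds one can replace $0$ by $1/n$ and fix the adversary's coins by averaging. Logarithms are natural, and $n$ is large in terms of all fixed parameters.

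A \emph{graph} $H$ is a set of pairs of $X$. It spans $v(H)$ vertices, and $\rk H$ is $v(H)$ minus its number of components. Rank is subadditive under unions. A \emph{split} of $H$ is a partition into two nonempty graphs that share at most one vertex; rank is additive over a split. A graph is \emph{$2$-connected} if it has at least two edges and no split. Such a graph is connected and has $3\le v(H)\le|H|$, with $v(H)=|H|$ only for cycles.

For a function $g$ on graphs, put
\[
g^\Delta(H)=\sum_{B\subseteq H}(-1)^{|H\setminus B|}g(B),\qquad\text{so that}\qquad g(H)=\sum_{B\subseteq H}g^\Delta(B).
\]
If $\beta(\emptyset)=1$, the \emph{cumulant function} $\kappa$ of $\beta$ is defined on nonempty graphs by either of the equivalent identities
\begin{equation}\label{eq:mc}
\beta(H)=\sum_\pi\prod_{B\in\pi}\kappa(B),\qquad
\kappa(H)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\beta(B).
\end{equation}
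Here $\pi$ ranges over the partitions of the edge set $H$. If $H$ is partitioned into nonempty sets $H_1,H_2$, and $\beta(B_1\cup B_2)=\beta(B_1)\beta(B_2)$ for all $B_i\subseteq H_i$, then $\kappa(H)=0$. When $\beta(H)=\EE\prod_{e\in H}Y_e$, the value $\kappa(H)$ is the usual joint cumulant, written $\kappa_Y(H)$. Cumulants add over independent random vectors.

\section{The Decoy Lemma and a Criterion for Concealment.}\label{sec:decoy}

Let $L=\lceil24\log n\rceil$, and let $\sigma_0,\dots,\sigma_L:X\to[r]$ be independent uniformly random maps. Let $F_i$ be the set of pairs on which $\sigma_i$ is constant, and put $F=F_1\cup\dots\cup F_L$. We always take $r=r(n)$ with $L/r\to0$.

\begin{definition}[Concealment]
We say that $r$ is \emph{$t$-concealable} if $(\sigma_1,\dots,\sigma_L)$ can be coupled with a $t$-wise independent set $S$ of rate $p$ so that $\Pr[F\subseteq S]=1-o(1)$.
\end{definition}

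\begin{lemma}[Decoy Lemma]\label{lem:decoy}
If $r$ is $t$-concealable, then under the corresponding law of $S$ every algorithm has ratio at least $n/(4r)$ in the decrease-only model.
\end{lemma}

\begin{proof}
Draw $\sigma_0$ independently of $(\sigma_1,\dots,\sigma_L,S)$. Let $d$ be $0$ on $F_0$ and $1$ elsewhere, so that $\MST(X)\le r-1$. Given $S$, the adversary samples $\sigma_1,\dots,\sigma_L$ from their conditional law. It sets the distances on $F\cap S$ to $0$ and changes nothing else. With probability $1-o(1)$, the input equals the function $d^*$ that is $0$ on $F_0\cup\dots\cup F_L$ and $1$ elsewhere.

Let $T^*$ be the output on $d^*$. Since $d^*$ is symmetric in $\sigma_0,\dots,\sigma_L$,
\[
\EE\,c(T^*)=\EE\,|T^*\setminus F_0|=\EE\,\frac1{L+1}\sum_{i=0}^L|T^*\setminus F_i|.
\]
As $r\ge4$, Hoeffding's inequality shows that a given pair lies in more than half of the $F_i$ with probability at most $e^{-(L+1)/8}\le n^{-3}$. So with probability at least $1-1/n$ no pair does, and $\EE\,c(T^*)\ge(1/2-o(1))n$. The expected cost on the actual input differs from this by $o(n)$. Hence some fixed $\sigma_0$ gives expected cost at least $n/4$. Fixing $\sigma_0$ does not change the law of $S$.
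\end{proof}

\subsection{Making Independence Exact.}

Put $\chi_e(S)=\one[e\notin S]/(1-p)-1$ and $\chi_H=\prod_{e\in H}\chi_e$. The \emph{biases} of a random set $S$ are $b(H)=\EE\,\chi_H(S)$. The set is $t$-wise independent with rate $p$ exactly when $b(H)=0$ for $1\le|H|\le t$.

\begin{lemma}\label{lem:exact}
There is $C=C(p)$ such that every random set $S$ is within total variation distance
\[
w=\sum_{j=1}^t\Big(\frac{Ct}{j}\Big)^{j/2}\Big(\sum_{|H|=j}b(H)^2\Big)^{1/2}
\]
of a $t$-wise independent set with rate $p$.
\end{lemma}

\begin{proof}
Assume $w>0$. It suffices to find a law with biases $-b(H)/w$ for $1\le|H|\le t$, and to mix it in with weight $w/(1+w)$.

Suppose there is no such law. Separate the vector $-b/w$ from the convex hull of the vectors $(\chi_H(S))_H$. This gives a nonnegative function $f=f_\emptyset+\sum_{1\le|H|\le t}f_H\chi_H$ with $\sum_{H\ne\emptyset}f_Hb(H)>wf_\emptyset$. In the rest of the proof, expectations and norms refer to the fully independent law, under which the $\chi_H$ are orthogonal. Since $f\not\equiv0$, we may normalize $f_\emptyset=\|f\|_1=1$.

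We use biased hypercontractivity~\cite[Theorems 10.21 and 10.22]{OD}. It gives $C_0=C_0(p)\ge1$ such that every polynomial $h$ of degree at most $j$ satisfies
\[
\|h\|_u\le(C_0u)^{j/2}\|h\|_2\quad(u\ge2),\qquad\|h\|_2\le C_0^j\|h\|_1.
\]
Let $\nu=\EE\chi_e^2=p/(1-p)$ and $h_j=\nu^{-j}\sum_{|H|=j}b(H)\chi_H$. Take $u=2t/j$, with conjugate exponent $u'$. Interpolation gives $\|f\|_{u'}\le\|f\|_1^{1-j/t}\|f\|_2^{j/t}\le C_0^j$. By H\"older's inequality,
\[
\sum_{|H|=j}f_Hb(H)=\EE[fh_j]\le C_0^j\Big(\frac{2C_0t}{j\nu}\Big)^{j/2}\Big(\sum_{|H|=j}b(H)^2\Big)^{1/2}.
\]
With $C=2C_0^3/\nu$, the sum over $j$ is at most $w$, a contradiction.
\end{proof}

\subsection{The Criterion.}

Let $M_e=\one[e\notin F]/(1-1/r)^L$. This variable has mean $1$. For a random vector $Y$ indexed by pairs and independent of $\sigma_1,\dots,\sigma_L$, define
\[
b^*(H)=\EE\prod_{e\in H}\big(M_e(1+Y_e)-1\big).
\]

\begin{lemma}[Concealment criterion]\label{lem:crit}
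For every $0<\gamma<1/2$ there is $c=c(p,\gamma)\in(0,1]$ with the following property. Let $t\le c\log^2n$, $\theta=n^{-1/2-\gamma}$, and $u=\log^5n$. Suppose that $\|Y_e\|_u\le p/6$ for every pair $e$, and that
\[
|b^*(H)|\le12^{|H|}\theta^{v(H)}\qquad(1\le|H|\le t).
\]
Then $r$ is $t$-concealable.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event that $|Y_e|\le p/2$ for all $e$. By Markov's inequality, $\Pr[\mathcal G^c]\le n^23^{-u}$. On $\mathcal G$, leave each pair $e$ out of $S$ independently with probability $(1-p)M_e(1+Y_e)$. This number lies in $[0,1]$ because $L/r\to0$. Off $\mathcal G$, let $S$ contain all pairs. In both cases $F\subseteq S$.

Each factor in $b^*(H)$ is at most $3+2|Y_e|$ in absolute value, and $2t\le u$. So the Cauchy--Schwarz and H\"older inequalities give, for $1\le|H|\le t$,
\[
|b(H)-b^*(H)|\le\Pr[\mathcal G^c]+4^{|H|}\Pr[\mathcal G^c]^{1/2}\le e^{-\log^4n}\le\theta^{v(H)}.
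\]
Thus $|b(H)|\le13^{|H|}\theta^{v(H)}$.

There are at most $n^v(3v^2/j)^j$ graphs with $v$ vertices and $j$ edges. Also, $(A/j)^{2j}\le e^A$ for all $A>0$. Therefore, for some $C_1=C_1(p)$,
\[
\Big(\frac{Ct}{j}\Big)^j\sum_{|H|=j}b(H)^2
\le\sum_{v\ge2}n^{-2\gamma v}\Big(\frac{C_1v\sqrt t}{j}\Big)^{2j}
\le\sum_{v\ge2}\big(n^{-2\gamma}e^{C_1\sqrt t}\big)^v.
\]
If $c\le(\gamma/C_1)^2$, this is at most $2n^{-2\gamma}$. Lemma~\ref{lem:exact} then applies with $w\le2tn^{-\gamma}=o(1)$. Hence $S$ can be coupled with a $t$-wise independent set that equals it with probability $1-o(1)$.
\end{proof}

\section{The Cumulant Lemmas.}\label{sec:cum}

\subsection{Realizing Prescribed Cumulants.}

A \emph{flattening} of a tensor $K$ is the matrix obtained by using a nonempty proper subset of its indices for rows and the others for columns. Let $\|K\|$ be the largest operator norm of a flattening. Write $\kappa_m(Z)$ for the order-$m$ joint cumulant tensor of a random vector $Z$.

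\begin{lemma}[Realization Lemma]\label{lem:real}
For every integer $q\ge2$ there is $\eta>0$ with the following property. Let $K_j$, for $2\le j\le q$, be symmetric tensors of order $j$ on any finite index set $I$, with $\|K_j\|\le\eta$. Then there is a mean-zero random vector $Z\in\mathbb R^I$ such that:
\begin{enumerate}
\item $\kappa_2(Z)=\Id+K_2$, and $\kappa_j(Z)=K_j$ for $3\le j\le q$;
\item $\|\kappa_m(Z)\|\le(qm)^{qm}$ for every $m\ge2$;
\item $\|Z_i\|_u\le2u^{q/2}$ for all $i\in I$ and $u\ge2$;
\item a permutation of $I$ that preserves every $K_j$ preserves the law of $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(g_i)_{i\in I}$ be independent standard Gaussians. For symmetric tensors $\Phi=(\Phi_2,\dots,\Phi_q)$, set
\[
Z_i=g_i+\sum_{j=2}^q\frac1{j!}\sum_{i_2,\dots,i_j}\Phi_j(i,i_2,\dots,i_j)\,{:}g_{i_2}\cdots g_{i_j}{:}\,,
\]
where the colons denote the Wick product. We use the diagram formula~\cite[Chapter 7]{PT}. It expresses the joint cumulant of $m$ Wick products as a sum over pairings of their Gaussian factors. A pairing must connect all $m$ products and must not pair two factors of the same product. It contributes the product of the covariances of its pairs.

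Consequently $\kappa_m(Z)$ is a sum of at most $q^m(qm)^{qm/2}\le(qm)^{qm}$ \emph{networks}. A network is a connected loopless multigraph on $m$ nodes. Each node carries $\Id$ or some $\Phi_j/j!$. One index of each node is free, and the others are summed along the edges.

\textbf{The norm of a network.} We claim that this norm is at most the product of the norms of the nodes. A flattening divides the nodes into nonempty sets $\mathrm{In}$ and $\mathrm{Out}$, according to whether the free index is an input or an output. List the nodes of $\mathrm{In}$ by decreasing distance to $\mathrm{Out}$, followed by the nodes of $\mathrm{Out}$ by increasing distance to $\mathrm{In}$. Direct all edges forward.

Every node of $\mathrm{In}$ has a later neighbor, and every node of $\mathrm{Out}$ has an earlier one. Counting the free index, each node therefore has at least one input and one output, so it acts as a flattening of its own tensor. The flattening of the network is the composition of these maps in order, each tensored with an identity. This proves the claim.

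\textbf{Solving for $\Phi$.} A network with no $\Phi$-node has $m=2$ and equals $\Id$. A network with exactly one $\Phi$-node is a star centered at a copy of $\Phi_m/m!$. For $m\le q$ there are $m\cdot(m-1)!$ such stars, and they add up to $\Phi_m$. Hence
\[
\kappa_m(Z)=\one[m=2]\Id+\Phi_m+R_m(\Phi)\qquad(2\le m\le q),
\]
where $R_m$ collects the networks with at least two $\Phi$-nodes. The tensor $R_m(\Phi)$ is symmetric because the other terms are.

On the ball $\max_j\|\Phi_j\|\le2\eta\le1$, the claim shows that $R=(R_2,\dots,R_q)$ has norm $O_q(\eta^2)$ and Lipschitz constant $O_q(\eta)$. For $\eta$ small in terms of $q$ alone, $\Phi\mapsto K-R(\Phi)$ is therefore a contraction of this ball. Its fixed point gives (1), and the uniqueness of the fixed point gives (4). Every network has norm at most $1$, which gives (2). Finally, $Z_i$ has degree at most $q-1$ and variance at most $2$. So (3) follows from the Gaussian hypercontractive bound $\|h\|_u\le(u-1)^{\deg(h)/2}\|h\|_2$~\cite[Theorem 5.10]{Janson}.
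\end{proof}

\subsection{The Cumulants That Cancel the Decoys.}

Put $z=1/r$. A map $\sigma_i$ is constant on every edge of $B$ with probability $z^{\rk B}$. By inclusion--exclusion,
\begin{equation}\label{eq:a}
a(H):=\EE\prod_{e\in H}M_e=\Big(\frac{P_H(z)}{(1-z)^{|H|}}\Big)^L,\qquad
P_H(z)=\sum_{B\subseteq H}(-1)^{|B|}z^{\rk B}.
\end{equation}
All biases would vanish if $\EE\prod_{e\in H}(1+Y_e)=1/a(H)$ for all $H$. This asks for $Y$ to have moments $\beta:=(1/a)^\Delta$. From now on, $\kappa$ denotes the cumulant function of this $\beta$. We use~\eqref{eq:a} to regard $a$, $\beta$ and $\kappa$ as functions of a complex variable $z$, with $L$ held fixed.

\begin{definition}[Graded function]
Suppose $g$ assigns a power series in $z$ to each graph. We call $g$ \emph{graded} if, for each $j$, the coefficient of $z^j$ in $g(H)$ is a linear combination of the functions $H\mapsto\one[B\subseteq H]$ with $\rk B\le j$. Equivalently, $g^\Delta(H)$ is divisible by $z^{\rk H}$ for every $H$.
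\end{definition}

Sums and products of graded functions are graded, since rank is subadditive. If $g$ is graded and has constant term $1$, then $1/g=\sum_{i\ge0}(1-g)^i$ is also graded.

\begin{lemma}\label{lem:kappa}
The function $a$ is graded and is multiplicative over splits. For nonempty $H$ and $|z|\le1/(10L|H|)$, the following hold.
\begin{enumerate}
\item $1/2\le|a(H)|\le2$.
\item $\kappa(H)=0$ unless $H$ is $2$-connected.
\item $|\kappa(H)|\le C_{|H|}(L|z|)^{v(H)-1}$, where the constant depends only on $|H|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $P_H(z)$ and $(1-z)^{|H|}=\sum_{B\subseteq H}(-z)^{|B|}$ are graded, have constant term $1$, and are multiplicative over splits. So the same is true of $a$ and $1/a$.

The coefficients of $P_H$ are those of the chromatic polynomial of $H$. By Whitney's broken circuit theorem~\cite{Whitney}, the coefficient of $z^i$ counts, up to sign, certain $i$-edge subsets of $H$. Its absolute value is thus at most $\binom{|H|}{i}$. Hence $P_H(z)$ and $(1-z)^{|H|}$ both lie within $(1+|z|)^{|H|}-1\le1/(9L)$ of $1$. This gives (1).

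The function $\beta$ inherits multiplicativity over splits. It vanishes on single edges, because $a=1$ there. This gives (2).

Now let $H$ be $2$-connected. Each $\beta(B)$ is divisible by $z^{\rk B}$. By~\eqref{eq:mc} and subadditivity, $\kappa(H)$ is divisible by $z^{v(H)-1}$. By (1), it is analytic on the given disc and bounded there in terms of $|H|$ alone. The Schwarz lemma gives (3).
\end{proof}

For a function $\lambda$ on graphs, let $T_j[\lambda]$ be the symmetric order-$j$ tensor, indexed by pairs, whose entry at $(e_1,\dots,e_j)$ is $\lambda(\{e_1,\dots,e_j\})$ if the pairs are distinct, and $0$ otherwise.

\begin{lemma}\label{lem:flat}
Suppose that $\lambda$ is supported on $2$-connected graphs with at most $v_0$ vertices, and that $|\lambda(H)|\le y^{v(H)-1}$. Then, with an empty maximum read as $0$,
\[
\|T_j[\lambda]\|\le O_j(1)\max_{3\le v\le v_0}y^{v-1}n^{(v-2)/2}.
\]
\end{lemma}

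\begin{proof}
Write a flattening as a sum of $O_j(1)$ matrices, according to the numbers $v_1$, $v_2$ and $v$ of vertices spanned by the row edges, the column edges, and all edges. A nonzero entry has $v_1+v_2\ge v+2$, since its graph has no split. Each row has $O_j(n^{v-v_1})$ nonzero entries, and each column has $O_j(n^{v-v_2})$. The operator norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. This is $O_j(y^{v-1}n^{(v-2)/2})$.
\end{proof}

\section{The Lower Bound for Constant Independence.}\label{sec:const}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $t=2s+1$ and $r=\lceil n^{(s-1)/(2s-1)}\log^{2t^2+2}n\rceil$. By Lemma~\ref{lem:decoy}, it suffices to show that $r$ is $t$-concealable. We construct $Y$ with $\kappa_Y(H)=\kappa(H)$ for $1\le|H|\le t$.

\textbf{The odd cycle.} The only $2$-connected graph with at most $t$ edges and more than $2s$ vertices is the $t$-cycle. We cancel it with one more labeling, much as triangles are cancelled in~\cite{KVWX}. Let $r'=\lfloor r/L^2\rfloor$, let $\sigma':X\to[r']$ be a fresh uniform map, and set
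\[
W_{xy}=\omega\big(\one[\sigma'(x)=\sigma'(y)]-1/r'\big)
\]
for a real number $\omega$. Its moments are
\[
\EE\prod_{e\in H}W_e=\omega^{|H|}\sum_{B\subseteq H}(1/r')^{\rk B}(-1/r')^{|H\setminus B|}.
\]
They are multiplicative over splits and vanish on single edges. For $|\omega|\le1$ they are at most $2^{|H|}(1/r')^{\rk H}$ in absolute value. So $\kappa_W$ is supported on $2$-connected graphs, and there $|\kappa_W(H)|=O((1/r')^{v(H)-1})$ for $|H|\le t$.

On a $t$-cycle, the cumulant of $W$ equals its moment, because all proper subgraphs are forests. The kernel $\one[i=j]-1/r'$, acting on $[r']$ with the uniform probability measure, has eigenvalue $1/r'$ with multiplicity $r'-1$, and its other eigenvalue is $0$. So this moment is $\omega^t(r'-1)/(r')^t$. By Lemma~\ref{lem:kappa}, the common value of $\kappa$ on $t$-cycles is $O((L/r)^{t-1})=o((1/r')^{t-1})$. Since $t$ is odd, some $\omega=o(1)$ makes the two values equal.

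\textbf{The other graphs.} Let $\lambda=\kappa-\kappa_W$ on graphs with at most $t$ edges, and $\lambda=0$ elsewhere. Lemma~\ref{lem:flat} applies with $v_0=2s$ and $y=O(L^2/r)$. For $v\le2s$ we have $\frac{v-2}{2(v-1)}\le\frac{s-1}{2s-1}$. Therefore
\[
\|T_j[\lambda]\|=O(\log^{-4t^2}n)\qquad(2\le j\le t).
\]
Put $\delta=\log^{-3t}n$ and $K_j=\delta^{-j}T_j[\lambda]$, so that $\|K_j\|\to0$. Take $Z$ from Lemma~\ref{lem:real} with $q=t$, independent of everything else, and let $Y=W+\delta Z$.

The term $\Id$ affects only repeated indices, so $\kappa_Y(H)=\kappa(H)$ for $1\le|H|\le t$. It follows that $\EE\prod_{e\in H}M_e(1+Y_e)=1$ for $|H|\le t$, and hence $b^*(H)=0$ for $1\le|H|\le t$. For $u=\log^5n$ we have $\|Y_e\|_u\le|\omega|+2\delta u^{t/2}=o(1)$. Lemma~\ref{lem:crit} now shows that $r$ is $t$-concealable.
\end{proof}

\section{The Lower Bound for $c\log^2n$-wise Independence.}\label{sec:large}

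Fix $0<\eps<1/2$, and set
\[
r=\lfloor n^{1/2+\eps}/4\rfloor,\quad v_0=\lceil4/\eps\rceil,\quad q=8v_0^2,\quad
\delta=n^{-1/(2v_0^2)},\quad\theta=\delta^{1/8}n^{-1/2}.
\]

\subsection{The Construction.}

Let $\kappa^{\mathrm{lo}}(H)=\kappa(H)$ if $v(H)\le v_0$, and $\kappa^{\mathrm{lo}}(H)=0$ otherwise. Then $T_j[\kappa^{\mathrm{lo}}]=0$ for $j>v_0^2/2$. For smaller $j$, Lemmas~\ref{lem:kappa} and~\ref{lem:flat} give
\[
\|T_j[\kappa^{\mathrm{lo}}]\|\le O(1)\max_{3\le v\le v_0}\frac Lr\Big(\frac{L\sqrt n}{r}\Big)^{v-2}\le n^{-1/2}.
\]
So the tensors $K_j=\delta^{-j}T_j[\kappa^{\mathrm{lo}}]$, for $2\le j\le q$, have norm at most $n^{-1/4}$. Take $Z$ from Lemma~\ref{lem:real}, independent of the decoys, and let $Y=\delta Z$.

We can write $\kappa_Y=\kappa^{\mathrm{lo}}+\kappa^{\mathrm{hi}}$, where $\kappa^{\mathrm{hi}}$ vanishes on graphs with at most $q$ edges and equals $\kappa_Y$ on larger graphs. Define
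\[
\xi(H)=\sum_\pi\prod_{B\in\pi}\kappa^{\mathrm{hi}}(B),\qquad
g(H)=\sum_{\mathcal B}\prod_{B\in\mathcal B}\kappa^{\mathrm{lo}}(B).
\]
Here $\pi$ ranges over partitions of $H$, and $\mathcal B$ ranges over families of disjoint nonempty subsets of $H$. In particular, $\xi(\emptyset)=g(\emptyset)=1$. Expanding moments into cumulants gives
\[
\EE\prod_{e\in H}(1+Y_e)=\sum_{B\subseteq H}\xi(B)\,g(H\setminus B).
\]
Multiply by $a(H)$ and apply the transform $\Delta$. This yields
\begin{equation}\label{eq:bstar}
b^*(H)=\sum_{B\subseteq H}\xi(B)\,\Gamma(B,H\setminus B),\qquad
\Gamma(B,D)=\sum_{D'\subseteq D}(-1)^{|D\setminus D'|}a(B\cup D')\,g(D').
\end{equation}

\subsection{The Analysis.}

The next two lemmas show that $\xi$ pays for the vertices of $B$, and that $\Gamma$ pays for the other vertices of $H$.

\begin{lemma}\label{lem:xi}
If $|B|\le\log^2n$, then $|\xi(B)|\le\theta^{v(B)}$.
\end{lemma}

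\begin{proof}
Let $H$ have $m$ edges and $v\le2m$ vertices, where $q<m\le\log^2n$. The flattening of $\kappa_m(Y)$ with one row index has rank at most $n^2$. So the Frobenius norm of $\kappa_m(Y)$ is at most $n\delta^m(qm)^{qm}$. By Lemma~\ref{lem:real}(4), all copies of $H$ in $X$ have the same cumulant, and there are at least $\binom nv\ge(n/v)^v$ of them. Hence
\[
|\kappa^{\mathrm{hi}}(H)|\le n\,\delta^m(qm)^{qm}(2m)^m\,n^{-v/2}\le\delta^{m/2}n^{-v/2}.
\]
The last step uses $n\le\delta^{-m/4}$, which follows from $m>q$, and $2m(qm)^q\le\delta^{-1/4}$.

Now let $B$ have $m\ge1$ edges. It has at most $m^m$ partitions, and the vertex counts of the parts of any partition add up to at least $v(B)$. Therefore
\[
|\xi(B)|\le m^m\delta^{m/2}n^{-v(B)/2}\le\delta^{m/4}n^{-v(B)/2}\le\theta^{v(B)},
\]
since $m\ge v(B)/2$.
\end{proof}

\begin{lemma}\label{lem:gamma}
If $B$ and $D$ are disjoint graphs with $|B\cup D|\le\log^2n$, then
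\[
|\Gamma(B,D)|\le4\cdot2^{|D|}\,\theta^{v(B\cup D)-v(B)}.
\]
\end{lemma}

\begin{proof}
Suppose first that some component $D_1$ of $D$ has at most $v_0$ vertices and shares none with $B$. Both $a$ and $g$ are multiplicative over vertex-disjoint unions; for $g$ this holds because $\kappa^{\mathrm{lo}}$ is supported on connected graphs. Moreover, $g=1/a$ on subgraphs of $D_1$, since $\kappa^{\mathrm{lo}}=\kappa$ there. So $a(B\cup D')g(D')$ does not depend on $D'\cap D_1$, and $\Gamma(B,D)=0$.

Otherwise, consider the components of $D$. One that meets $B$ has rank at least its number of vertices outside $B$. Any other has more than $v_0$ vertices, so its rank is at least $1-1/v_0$ times its number of vertices. Thus
\begin{equation}\label{eq:rank}
\rk D\ge(1-1/v_0)\big(v(B\cup D)-v(B)\big).
\end{equation}

Now regard $\Gamma(B,D)$ as a function of $z$. The function $D'\mapsto a(B\cup D')$ is graded, because $\one[B'\subseteq B\cup D']=\one[B'\setminus B\subseteq D']$. The function $g$ is graded, because $g^\Delta(H)=\sum_\pi\prod_{B'\in\pi}\kappa^{\mathrm{lo}}(B')$ is divisible by $z^{\rk H}$. Their product is graded, so $\Gamma(B,D)$ is divisible by $z^{\rk D}$.

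Let $z_0=\log^{-A}n$, for a constant $A$ that is large in terms of $v_0$. On the disc $|z|\le z_0$, Lemma~\ref{lem:kappa} gives $|a(B\cup D')|\le2$. It also gives
\[
|g(D')|\le\exp\Big(\sum_{\emptyset\ne B'\subseteq D'}|\kappa^{\mathrm{lo}}(B')|\Big)\le2,
\]
since the sum has $O(\log^{v_0^2}n)$ nonzero terms, each $O(Lz_0)$. So $\Gamma(B,D)$ is analytic on this disc and bounded there by $4\cdot2^{|D|}$. By the Schwarz lemma, at $z=1/r$,
\[
|\Gamma(B,D)|\le4\cdot2^{|D|}(rz_0)^{-\rk D}.
\]
Finally, $(rz_0)^{-(1-1/v_0)}\le n^{-1/2-3\eps/4+o(1)}\le\theta$. Together with~\eqref{eq:rank}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
By~\eqref{eq:bstar} and Lemmas~\ref{lem:xi} and~\ref{lem:gamma}, for $1\le|H|\le\log^2n$ we have
\[
|b^*(H)|\le4\cdot3^{|H|}\theta^{v(H)}\le12^{|H|}\theta^{v(H)}.
\]
Also $\|Y_e\|_u\le2\delta u^{q/2}=o(1)$ for $u=\log^5n$. Lemma~\ref{lem:crit}, with $\gamma=1/(16v_0^2)$, shows that $r$ is $\lfloor c\log^2n\rfloor$-concealable for some $c=c(p,\eps)>0$. By Lemma~\ref{lem:decoy}, every algorithm has ratio at least $n/(4r)\ge n^{1/2-\eps}$.
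\end{proof}

\section{Finding Spanning Trees under Constant Independence.}\label{sec:alg}

Every spanning tree has cost at most $n\MST(X)$, which settles Theorem~\ref{thm:alg} for $s=1$. So let $s\ge2$, and put $k=n^{s/(2s-1)}$ and $J=\lceil\log_2n\rceil+1$. For a matrix $A$, write $Q(A)=\operatorname{tr}\big((A^{\top}A)^s\big)$ for the sum of the $2s$-th powers of its singular values.

\subsection{Explanations and the Algorithm.}

An \emph{explanation} of $\dhat$ is a metric $d$ together with a set of pairs $S$, such that $d=\dhat$ outside $S$. In the decrease-only model we also require $d\ge\dhat$. We attach the following objects to an explanation. Throughout, $\tau$ and $\ell$ are integer powers of two.
\begin{itemize}
\item $P$ is the lexicographically first shortest Hamiltonian path of $d$, and $\Lambda$ is its length.
\item $\Pi_\tau$ partitions $X$ according to the value of $\lfloor\mathrm{pos}(x)/\tau\rfloor$, where $\mathrm{pos}(x)$ is the length of $P$ up to $x$. Its classes are subpaths of diameter at most $\tau$, and $|\Pi_\tau|\le1+\Lambda/\tau$.
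\item $X_{\tau,\ell}$ is the union of the classes of $\Pi_\tau$ with at most $\ell$ points.
\item $A$ is the matrix with zero diagonal and other entries $\one[xy\in S]-p$. Its submatrix with columns in $X_{\tau,\ell}$ is $A_{\tau,\ell}$.
\end{itemize}
Define
\[
\Psi_\tau=\sum_{k\le\ell<2n}\frac{Q(A_{\tau,\ell})}{\ell^sk^{s-1}},\qquad
\score(d,S)=Jk\Lambda+\sum_{\Lambda/n\le\tau\le\Lambda}\tau\Psi_\tau.
\]
The explanation is \emph{admissible} if $Q(A)\le(kn)^s$. In that case
\begin{equation}\label{eq:top}
\Psi_\tau\le k\qquad\text{for all }\tau>\Lambda,
\end{equation}
since then $\Pi_\tau=\{X\}$ and only the term with $\ell\ge n$ survives.

\begin{quote}
\emph{Choose an admissible explanation whose score is at most twice the infimum over admissible explanations, and return its path. If there is no admissible explanation, return any spanning tree.}
\end{quote}
If the infimum is $0$, it is attained by the zero metric, because there are only finitely many sets $S$.

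\subsection{The Analysis.}

\begin{lemma}\label{lem:truth}
If $S$ is $2s$-wise independent with rate $p$, then the true explanation has expected score $O(Jk)\MST(X)$. It is admissible with probability $1-O(k/n)$.
\end{lemma}

\begin{proof}
Fix a set $V\subseteq X$. Expand $Q$ of the submatrix of $A$ with columns in $V$ as a sum over closed walks of length $2s$, each starting in $V$. A walk has zero expectation if it uses some pair exactly once. Every other walk visits at most $s+1$ vertices, and contributes at most $1$. So the expectation is $O(|V|n^s)$.

The sets $X_{\tau,\ell}$ depend only on $d$, and have size at most $\ell|\Pi_\tau|$. Hence
\[
\EE\Psi_\tau\le O(1)\sum_{\ell\ge k}\frac{|\Pi_\tau|\,n^s}{(\ell k)^{s-1}}=O(k|\Pi_\tau|).
\]
The score involves at most $J$ scales, and each has $\tau|\Pi_\tau|\le2\Lambda\le4\MST(X)$. This gives the first claim. By Markov's inequality, admissibility fails with probability $O(n/k^s)$. This is $O(k/n)$, because $s(s+1)\ge2(2s-1)$.
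\end{proof}

We next compare two explanations $(d,S)$ and $(d',S')$ of the same input. Primes mark the objects attached to the second.

\begin{lemma}[Comparison at one scale]\label{lem:scale}
Fix $\tau$, and let $R=|\Pi_\tau|+|\Pi'_\tau|$. At most $O(J)(kR+\Psi_\tau+\Psi'_\tau)$ edges of $P'$ have $d$-length greater than $7J\tau$.
\end{lemma}

\begin{proof}
Let $\alpha=(1-p)/2$ in the decrease-only model, and $\alpha=(1-2p)/3$ in the general model. Call a point $x$ \emph{heavy} for a set $V$ if it has at least $(p+\alpha)|V|$ neighbors in $V$ in the graph $S$, or at least that many in $S'$. If $x$ is not heavy for $V$, then
\begin{equation}\label{eq:light}
\begin{gathered}
\text{at least }\alpha|V|\text{ points }y\in V\text{ have }d(x,y)\le d'(x,y),\\
\text{and at least }\alpha|V|\text{ points }y\in V\text{ have }d'(x,y)\le d(x,y).
\end{gathered}
\end{equation}
In the general model, this holds because $d=d'$ outside $S\cup S'$. In the decrease-only model, it holds because $d=\dhat\le d'$ outside $S$, and symmetrically outside $S'$.

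\textbf{Reference sets.} Consider the $R$ classes of the two partitions. The \emph{level} of a class $C$ is the least power of two that is at least $|C|$. The level of a point is the larger of the levels of its two classes. Let $C^\circ$ be the set of points of $C$ that have the same level as $C$. If that level is $\ell$, then $C^\circ\subseteq X_{\tau,\ell}\cap X'_{\tau,\ell}$.

Call $C$ \emph{full} if its level is at least $k$ and $|C^\circ|\ge|C|/(J+1)$. Each full class gets a reference set $V(C)$. If $C^\circ$ has a subset of size at least $\alpha|C^\circ|$ and diameter at most $2\tau$ in both metrics, let $V(C)$ be such a subset, and call it an \emph{anchor}. Otherwise let $V(C)=C^\circ$. Let $U$ be the set of points that are heavy for some reference set.

\textbf{Few points are heavy.} Assign each point of $U$ to one reference set and one of the graphs $S,S'$ that together witness its heaviness. Fix a level $\ell$, one of the two partitions, and one of the two graphs, say $S$. The corresponding reference sets $V_i$ are disjoint subsets of $X_{\tau,\ell}$ of size $\Omega(\ell/J)$. The sets $U_i$ assigned to them are also disjoint, and $\one_{U_i}^\top A\one_{V_i}\ge\alpha|U_i||V_i|$.

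For orthonormal families $(f_i)$ and $(h_i)$ and any matrix $M$, we have the standard Schatten norm inequality $\sum_i|f_i^\top Mh_i|^{2s}\le Q(M)$. Applied to the normalized indicators of the nonempty $U_i$ and their $V_i$, it gives
\[
\sum_i|U_i|^s\le O(J^s)\,Q(A_{\tau,\ell})/\ell^s.
\]
Now use $|U_i|\le Jk+|U_i|^s/(Jk)^{s-1}$, and sum over the levels, partitions and graphs. We obtain
\begin{equation}\label{eq:U}
|U|\le O(J)(kR+\Psi_\tau+\Psi'_\tau).
\end{equation}

\textbf{Most points are near an anchor.} Say that $x$ is \emph{$h$-anchored} if there is an anchor all of whose points are within $h\tau$ of $x$ in both metrics. By~\eqref{eq:light} and the diameter bound on anchors:
\begin{itemize}
\item[$(*)$] If $x\notin U$, and all points of an anchor are within $h\tau$ of $x$ in one of the two metrics, then $x$ is $(h+2)$-anchored.
\end{itemize}
List the levels that are at least $k$ as $\ell_1>\dots>\ell_m$, where $m\le J$. Let $N_i$ be the set of points of level at least $\ell_i$ that lie in $U$ or are not $3i$-anchored. Put $N_0=\emptyset$. Take a point $x\notin U$ of level $\ell_i$, and a class $C$ with $x\in C^\circ$.

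Suppose $C$ is full. Then $V(C)$ is an anchor. Indeed, otherwise $V(C)=C^\circ$, and by~\eqref{eq:light} at least $\alpha|C^\circ|$ of its points are within $\tau$ of $x$ in both metrics. Those points would have qualified as an anchor. So $x$ is $3$-anchored, by $(*)$.

Suppose $C$ is not full. Then $C\setminus C^\circ$ consists of more than $J|C^\circ|$ points, all of higher level. If one of them is outside $N_{i-1}$, it is $(3i-3)$-anchored. It is within $\tau$ of $x$ in one metric, so $(*)$ shows that $x$ is $3i$-anchored. The remaining case is $C\setminus C^\circ\subseteq N_{i-1}$. A point of higher level lies in at most one class of level $\ell_i$, so this case accounts for at most $|N_{i-1}|/J$ points $x$ in total.

It follows that
\[
|N_i|\le(1+1/J)|N_{i-1}|+\big|\{x\in U:x\text{ has level }\ell_i\}\big|,
\]
and hence $|N_m|\le3|U|$. Let $N$ consist of $N_m$ and the at most $kR$ points of level below $k$.

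\textbf{Counting long edges.} Let $x,x'\notin N$ lie in the same class of $\Pi'_\tau$. All points of some anchor $V$ are within $3J\tau$ of $x$ in both metrics, and therefore within $(3J+1)\tau$ of $x'$ in $d'$. Since $x'\notin U$, some $y\in V$ has $d(x',y)\le(3J+1)\tau$ by~\eqref{eq:light}. So $d(x,x')\le7J\tau$.

Every longer edge of $P'$ thus either touches $N$ or joins two classes of $\Pi'_\tau$. There are at most $2|N|+R$ such edges, and~\eqref{eq:U} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $(d,S)$ be the true explanation. We may assume $\Lambda>0$. By Lemma~\ref{lem:truth}, the event that $(d,S)$ is not admissible contributes $O(k/n)\cdot n\MST(X)$ to the expected cost. Otherwise, the algorithm chooses an admissible $(d',S')$ with $\score(d',S')\le2\score(d,S)$.

Put $\Lambda^*=\max(\Lambda,\Lambda')$. The edges of $P'$ of true length below $14J\Lambda^*/n$ cost at most $14J\Lambda^*$ together. Every other edge has true length at most $\Lambda$, and this length lies in $(7J\tau,14J\tau]$ for some scale $\tau\in[\Lambda^*/n,\Lambda]$. There are at most $J$ such scales, and each satisfies $\tau(|\Pi_\tau|+|\Pi'_\tau|)\le4\Lambda^*$. By Lemma~\ref{lem:scale},
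\[
c(P')\le O(J^2)\Big(Jk\Lambda^*+\sum_{\Lambda^*/n\le\tau\le\Lambda}\tau(\Psi_\tau+\Psi'_\tau)\Big).
\]
By~\eqref{eq:top}, the terms $\tau\Psi'_\tau$ with $\tau>\Lambda'$ add up to at most $2k\Lambda$. Every other term appears in one of the two scores. Hence $c(P')\le O(J^2)\score(d,S)$. Lemma~\ref{lem:truth} bounds the expectation by $O(J^3k)\MST(X)$.
\end{proof}

\appendix
\section{The Known Algorithms and the Chromatic Number.}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
The $O(\log n)$ guarantees in~\cite{AGJLV} use the law of $S$ in three places.

Their Lemma 4.4 takes a union bound over events that each involve $O(\log n)$ points, and thus $O(\log^2n)$ pairs. Their Lemma 5.4 bounds the density of $S$ in all sets above a certain size $O(\log n)$. It suffices to treat sets of exactly that size, since the density of a larger set is an average over such subsets. So both lemmas hold for $t\ge C\log^2n$.

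Their Lemma 3.2 repairs each corrupted edge $xy$ of a fixed Hamiltonian path through a \emph{meeting point} $w$, meaning that $xw,yw\notin S$. Let $\pi_j$ be an upper bound on the probability that none of $j$ given points is a meeting point. Their charging argument bounds the expected cost of the repairs by $O(1+\sum_{j\le n}\pi_j)\MST(X)$. With $t$-wise independence we can take
\[
\pi_j=\big(1-(1-p)^2\big)^{\min(j,\lfloor t/2\rfloor)}.
\]
For $t\ge C\log^2n$, the sum is $O(1)$, and all edges can be repaired with probability $1-n^{-\omega(1)}$. The rest of their analysis is unchanged.

For $t\ge8$, the indicators of the meeting points of a given edge are $4$-wise independent. The fourth moment then gives $\pi_j=O(j^{-2})$, which is still summable. Let $D\le\MST(X)$ be the diameter of $d$. The increase-only algorithm returns a minimum spanning tree for $\dhat$. This tree is also minimum for the weights $\min(\dhat,D)$, which are at least $d$. Compare it with the repaired path, keeping each edge that cannot be repaired at weight at most $D$. The expected number of such edges is $O(1/n)$, so the expected cost is $O(1)\MST(X)$.
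\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chrom}]
If $F\subseteq S$, then $\sigma_1$ is a proper $r$-coloring of the complement of $S$. That complement is $t$-wise independent with rate $1-p$, and $p\in(0,1)$ was arbitrary. So the values of $r$ in Sections~\ref{sec:const} and~\ref{sec:large} give both upper bounds.

For the lower bound, let $A$ be the centered adjacency matrix of a $2s$-wise independent graph with rate $p$. As in Lemma~\ref{lem:truth}, $\EE\,Q(A)=O(n^{s+1})$, so $Q(A)\le n^{s+1}\log n$ with probability $1-o(1)$. Suppose the graph has a proper coloring with $r\le n/2$ nonempty classes $C_i$. Apply the Schatten norm inequality to their normalized indicators, and then use convexity:
\[
Q(A)\ge\sum_i\big(p(|C_i|-1)\big)^{2s}\ge r\Big(\frac{pn}{2r}\Big)^{2s}.
\]
Hence $r^{2s-1}=\Omega(n^{s-1}/\log n)$.
\end{proof}

\section{AI Disclosure.}
This paper was written by an AI system. Its proofs have not been independently refereed.

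\end{document}
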